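# Second Order Phases and the Memory Cost of Non-Stationary Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal dynamic regret under exp-concave losses when the comparator oscillates and the learner keeps only $m$ bits between rounds. The comparator is an envelope with second order path variational at most $C_n$, multiplied by a carrier whose phase is an unknown polynomial. With polynomial memory the carrier costs nothing, and the regret is $\tilde O(n^{1/5}C_n^{2/5}\vee1)$. We prove that for quadratic phases (chirps) the best regret attainable with $n^{o(1)}$ bits is
$$n^{3/4}+n^{1/5}C_n^{2/5},$$
up to factors $n^{o(1)}$. For every $m\le n$ the regret is at least $(n/m)^{3/4}n^{-o(1)}$. As the degree of the phase grows the exponent tends to one, so storing a random subsample of the rounds becomes nearly optimal. The lower bound comes from a new convex potential that compares the learner's state with a low degree approximation of its likelihood ratio. The upper bound comes from a recursive algorithm and needs no stochastic assumptions.

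## 1 INTRODUCTION

In each of $n$ rounds, a learner chooses $p_t\in[-1,1]$ and then sees a convex loss $f_t$. In a changing environment it is judged by its *universal dynamic regret*
$$R_n(w_{1:n})=\sum_{t=1}^n f_t(p_t)-f_t(w_t),$$
which should be small for every sufficiently regular comparator $w_{1:n}$.

Let $D$ be the forward difference operator. Baby and Wang (2023) measured regularity by $\mathcal{TV}_1(w)=n\|D^2w\|_1$. For smooth exp-concave losses they obtained the optimal rate $\tilde O(n^{1/5}\mathcal{TV}_1(w)^{2/5}\vee1)$, using an algorithm that can be run in polylogarithmic memory. They proposed periodicity, and smoothness in a transformed domain, as the next structures to exploit.

**Comparators that oscillate.** Write $e(x)=\exp(2\pi\mathrm ix)$. We consider comparators that are smooth after demodulation:
$$w_t=\operatorname{Re}\big(a_t\,e(\theta(t))\big),\qquad a_t\in\mathbb C,\quad|a_t|\le1,\quad\theta\text{ a real polynomial of degree at most }k.\tag{1}$$
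Let $\mathcal W_k(C_n)$ contain those with $\mathcal{TV}_1(a)\le C_n$, and let $\mathcal P_k$ contain those with constant envelope $a$.

Degree zero gives the class of Baby and Wang, and degree one adds an unknown frequency. Degree two gives a *chirp*, whose frequency follows a linear trend, as for an accelerating Doppler source or a machine that is speeding up.

**Why memory is the issue.** The phase has only $k+1$ parameters. One can therefore run a learner for each of polynomially many discretized phases and aggregate them, which leaves the rate unchanged. This approach loses the small footprint of the original algorithm.

**Central question and summary of results.**

> How much regret must a learner with little memory pay for not knowing the carrier?

We determine the exponent for chirps. In the table, factors $n^{o(1)}$ are omitted.

| Degree of phase | Polynomial memory | $n^{o(1)}$ bits |
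|---|---|---|
| $0$ (Baby and Wang, 2023) | $n^{1/5}C_n^{2/5}+1$ | $n^{1/5}C_n^{2/5}+1$ |
| $1$ | $n^{1/5}C_n^{2/5}+1$ | $n^{1/5}C_n^{2/5}+n^{1/2}$ |
| $2$ | $n^{1/5}C_n^{2/5}+1$ | $n^{1/5}C_n^{2/5}+n^{3/4}$ |
| large fixed $k$ | $n^{1/5}C_n^{2/5}+1$ | at least $n^{1-O(1/k)}$ |

- Every $m$-bit learner has regret at least $(n/m)^{3/4}n^{-o(1)}$ against chirps. This holds for squared loss with independent labels and unlimited computation (Theorem 2).
- A polynomial time algorithm with $n^{o(1)}$ bits has regret $n^{3/4+o(1)}+\tilde O(n^{1/5}C_n^{2/5})$ for all Lipschitz exp-concave losses, without knowing $C_n$ (Theorem 3).
- For degree $k$, the regret against $\mathcal P_k$ lies between $(n/m)^{1-O(1/k)}$ and $\tilde O(n/m)$. Thus a class of logarithmic entropy can force almost linear regret on every learner with small memory.

The exact dependence on $m$ for chirps and the exact exponents for $k\ge3$ remain open.

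## 2 RELATED WORK

Fast dynamic regret under exp-concave losses begins with Baby and Wang (2021). Wang, Zhao and Zhou (2026) obtain optimal rates for differences of every fixed order, and Li et al. (2026) settle the dimension dependence for path length. These bounds are linear in $n$ on a typical chirp. Zhang, Cutkosky and Paschalidis (2023) handle oscillation with a dictionary, keeping one learner per atom. Ran-Milo, Assos and Hazan (2026) give memory efficient predictors for linear dynamical systems. A generic chirp satisfies no linear recurrence, so that theory does not cover it.

For $N$ unstructured experts, the optimal regret with $m$ bits is $\tilde\Theta(\sqrt{Nn/m})$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). The latter paper asks about structured classes. Its upper bound is vacuous here, since a net of chirps has at least order $n^3$ members. Our algorithm borrows four ideas:

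- range reduction by a restarted baseline (Peng and Zhang, 2023);
- importance weighting (Auer et al., 2002);
- chained loss estimates (Cesa-Bianchi et al., 2017);
- nesting bandit algorithms to save memory (Xu and Zhao, 2021).

Many memory lower bounds limit the information in all messages passed between blocks of the stream (Shamir, 2014; Dagan and Shamir, 2018). This is the natural route to the exponent $1/2$ for a fixed frequency. To reach $3/4$ we also use the fact that old messages are forgotten. The bounds of Raz (2016) and Garg et al. (2021) use random examples, whereas our sample times are known in advance. The closest technique is that of Forbes and Kelley (2018), who split the Fourier expansion of a branching program at the step where a given degree is reached. Their error grows polynomially in the width $2^m$, while ours grows polynomially in $m$. The divisor argument in Lemma 8 is classical; compare Bourgain (1993).

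## 3 THE ALGORITHM

The degree $k\ge1$ is fixed and $n$ is large. The letters $K$ and $c$ denote positive constants that may depend on $k$ and on the curvature of the losses, and may change between occurrences.

Write $\theta(t)=\sum_{i=0}^kc_i\binom ti$. Only the values $c_i \bmod 1$ matter. Rounding them to a dyadic grid of mesh about $n^{-k-2}$ changes the total loss of (1) by $O(1)$. This gives a net $\Theta$ of phases with $\log|\Theta|=O(\log n)$.

The algorithm has three parameters: an integer $b\in[1,n]$ that controls memory, a power of two $T\ge8$ with $\log T\asymp\sqrt{\log n\log\log n}$, and $\Lambda=(\log n)^K$.

**Definition 1.** A *task* consists of:

- an interval $I$ of length $\tau=T^r$, starting at $t_0$;
- an order $j\in[k]$ and a width $\delta\in\{1,\frac12,\frac14,\dots\}$;
- a *box*, which specifies an arc of $\mathbb R/\mathbb Z$ of length $\delta\tau^{j-i}$ for each $i=j,\dots,k$.

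A phase is in the box if each $D^i\theta(t_0)$ lies in its arc. The *budget* of the task is
$$B=\Lambda^{r+1}T^j\,\tau\,(\delta/\tau)^{2^{-j}}/\sqrt b.$$

**The tree of an epoch.** Cut $I$ into $T$ equal epochs and consider the one starting at $t_0+u$. Newton's formula gives
$$D^i\theta(t_0+u)=\sum_{l\ge i}\binom u{l-i}D^l\theta(t_0).$$
So for a phase in the box and $i\ge j$, this difference lies in a known arc of length at most $4\delta\tau^{j-i}$.

For $i=j$, take such an arc of length $\min(1,4\delta)$ and bisect it repeatedly down to length $4\delta/T$. This produces a binary tree of depth $H$, where $T/4\le2^H\le T$. A node whose arc has length $\delta'$ defines a task of order $j$ and width $\delta'$ on the epoch. The arcs for $i>j$ fit into its box because $\delta'(\tau/T)^{j-i}\ge4\delta\tau^{j-i}$. Each phase in the original box determines a root-to-leaf *path*, and it belongs to the box of every node on that path.

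> **ZOOM(task).** If the box contains no phase of $\Theta$, play zero. Otherwise use the first case that applies.
>
> 1. If $\tau\le b$, or if $j=1$ and $\delta\tau\le b$, run the base learner of Lemma 10.
> 2. If $j\ge2$ and $\delta\tau\le1$, enlarge the box to one of order $j-1$ and width $1$, and run ZOOM on it.
> 3. Put $\beta=2B/\Lambda$ and $\gamma_h=\beta/\sqrt{T2^h}$. In epoch $q=1,\dots,T$:
>    - Draw $\theta_q$ among the phases of $\Theta$ in the box, with probability $\pi_q(\theta)\propto\exp\big(\sum_{q'<q}\hat G_{q'}(\theta)/(5\beta)\big)$. Independently draw a uniformly random path, called the *probe*.
>    - Run ZOOM on each node of the probe and of the path of $\theta_q$. Play the aggregate (Lemma 9) of the predictions on the path of $\theta_q$.
>    - Let $\ell(u)$ be the total loss of node $u$, and set $U(\mathrm{root})=\ell(\mathrm{root})$. For $u$ at depth $h\ge1$ with parent $u'$, let $U(u)$ be $\ell(u)$ clipped to $[U(u')-\gamma_{h-1},\,U(u')]$. Its *gain* is $g(u)=U(u')-U(u)$.
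>    - Store the probe and its gains. They define $\hat G_q(\theta)=\sum_u2^{\mathrm{depth}(u)}g(u)$, summed over the non-root nodes shared by the probe and the path of $\theta$.

We pad the horizon with zero losses to a power of $T$ and start with $j=k$ and $\delta=1$. The weights $\pi_q$ are never stored. They are recomputed from the probes by enumerating $\Theta$.

For chirps, following the leaves first narrows the second difference of the phase until the intervals have length about $n^{1/2}$. It then narrows the frequency until they have length about $n^{1/4}$. Paying for each of these intervals accounts for $n^{3/4}$.

## 4 MAIN RESULTS

We make the following assumptions.

**A1.** Each $f_t$ is differentiable on $[-1,1]$, with $|f_t'|\le1$.

**A2.** For a constant $\sigma\in(0,1/4]$ and all $p,w\in[-1,1]$,
$$f_t(w)\ge f_t(p)+f_t'(p)(w-p)+\sigma f_t'(p)^2(w-p)^2.$$
Under A1, this follows from exp-concavity (Hazan, Agarwal and Kale, 2007).

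**A3.** The losses are fixed before play. After choosing $p_t$, the learner may evaluate $f_t$ and $f_t'$ anywhere.

An *$m$-bit learner* carries at most $m$ bits from one round to the next and may randomize. Define
$$\mathcal R(\mathcal W;m)=\inf_{m\text{-bit learners}}\ \sup_{f_{1:n}}\ \sup_{w\in\mathcal W}\ \mathbb E R_n(w).$$

We begin with the lower bound. It holds even if the learner has a free clock, a free read-only random string and unlimited computation.

**Theorem 2.** For all $1\le m\le n$:

(a) $\mathcal R(\mathcal P_2;m)\ge(n/m)^{3/4}\exp(-K\log n/\log\log n)$.

(b) $\mathcal R(\mathcal P_k;m)\ge c\,(n/m)^{1-1/(\lfloor k/2\rfloor+2)}$ for every $k\ge1$.

**Theorem 3.** There is $m_0=\exp(O(\sqrt{\log n\log\log n}))$ for which ZOOM runs in polynomial time and has the following guarantees.

(a) With $m_0$ bits, every comparator of the form (1) satisfies
$$\mathbb E R_n(w)\le m_0\,n^{1-2^{-k}}+\tilde O\big(n^{1/5}\mathcal{TV}_1(a)^{2/5}\big).$$

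(b) With $m$ bits, where $m_0\le m\le n$, every $w\in\mathcal P_k$ satisfies
$$\mathbb E R_n(w)\le m_0\,n^{1-2^{-k}}/\sqrt m.$$

The two theorems meet for chirps.

**Corollary 4.** If $m_0\le m=n^{o(1)}$ and $0\le C_n\le n^2$, then
$$\mathcal R(\mathcal W_2(C_n);m)=n^{\pm o(1)}\big(n^{3/4}+n^{1/5}C_n^{2/5}\big).$$
For $\mathcal W_1(C_n)$, the same holds with $n^{1/2}$ in place of $n^{3/4}$.

The extra term is caused by memory alone.

**Proposition 5.** We have $\mathcal R(\mathcal P_k;m)=O(\log n+n\log^2n/m)$. With polynomial memory, the regret against $\mathcal W_k(C_n)$ is $\tilde O(n^{1/5}C_n^{2/5}\vee1)$.

*Remark.* Keeping the rate $\tilde O(n^{1/5})$ in the presence of an unknown chirp requires $n^{11/15-o(1)}$ bits. Polylogarithmic regret against $\mathcal P_2$ requires $n^{1-o(1)}$ bits, although each comparator can be described to sufficient accuracy in $O(\log n)$ bits.

### 4.1 Proof summary of Theorem 2

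Draw a random chirp $s$ and independent labels $y_t=\pm1$ with means $\varepsilon s_t$. The learner loses order $\varepsilon^2$ per round as long as its state is distributed almost as it would be under pure noise.

Expand the likelihood ratio of the state as $1+F_1+F_2+\cdots$, where $F_j$ has degree $j$ in $\varepsilon$. Monomials of degree at most three in a random chirp are nearly orthogonal. Hence $F_j^2$ is on average at most about $(\varepsilon^2m)^j$ for $j\le3$, however long the stream is. This fails at degree four, because the second difference of the phase is constant.

We therefore truncate at degree three. One step then makes an error of size $\varepsilon F_3$. Lemma 6 shows that these errors add in squares, so the learner needs about $\varepsilon^{-8}/m^3$ rounds. The main difficulty is that the truncation can vanish or turn negative, so the usual chain rules for divergences do not apply. We use a smoothed maximum of all the partial truncation errors in their place. It has curvature in a lower degree only when the next coefficient is large, which is rare.

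## 5 CONCLUSION

An unknown polynomial carrier adds only logarithmic entropy to a comparator class, but it imposes polynomial regret on learners with small memory. For second order phases the exponent is $3/4$.

Three questions remain. Our two bounds for chirps differ by a factor $m^{1/4}$ when the memory is polynomial. For $k\ge3$ we have not determined the exponent. Finally, the algorithm assumes an oblivious adversary and has a large polynomial running time, and it would be useful to remove either limitation.

## A Analysis of the lower bound

### A.1 Truncating the likelihood ratio

Fix a deterministic learner reading labels $y_t\in\{\pm1\}$. Its state $v_t$ is a function of $t$, $v_{t-1}$ and $y_t$. Fix $s\in[-1,1]^n$.

Under $P_0$ the labels are uniform. Under $P$ they are independent with means $\varepsilon s_t$. Let $P_0^t$ and $P^t$ be the corresponding laws of $v_t$, and write $\mathbb E_0$ and $\mathbb E_P$ for expectations. With $y_S=\prod_{u\in S}y_u$, and likewise $s_S$, define
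$$F_j^t=\varepsilon^j\sum_{S\subseteq[t],\,|S|=j}s_S\,\mathbb E_0[y_S\mid v_t],\qquad F_0^t=1,\quad F_{-1}^t=0.$$

**Lemma 6 (truncation).** For each $d\ge1$ there are $c,K>0$, depending only on $d$, such that for $\varepsilon\le c$ and every $t$,
$$\|P^t-P_0^t\|_1\le\frac1{50}+\sum_{j=1}^d\mathbb E_0|F_j^t|+K\varepsilon^2\sum_{u<t}\mathbb E_0\Phi^u.$$
Here $\Phi^u$ is the following quantity evaluated at time $u$:
$$\Phi=F_d^2+\sum_{j=0}^{d-1}F_j^2\,\mathbf 1\big\{|F_{j+1}|\ge c\max(1,|F_j|)\big\}.$$

*Proof.* Let $\rho=P^t(v_t)/P_0^t(v_t)$, which is positive. For $0\le j\le d$ set
$$X_j=F_j^t/\rho,\qquad z_j=X_0+\dots+X_j-1.$$
We write $z^t$ for this vector when the time matters. Initially $z^0=0$.

*One step.* Put $\xi=\varepsilon s_{t+1}y_{t+1}$. The new label is independent of the past, and $v_{t+1}$ is determined by $(v_t,y_{t+1})$. Therefore
$$F_j^{t+1}=\mathbb E_0[F_j^t+\xi F_{j-1}^t\mid v_{t+1}].\tag{2}$$
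Define $z_j^+=z_j-X_j\,\xi/(1+\xi)$. The law of $(v_t,y_{t+1})$ under $P$ has density $\rho(1+\xi)$ relative to $P_0$, and
$$(1+z_j^+)\,\rho(1+\xi)=\sum_{i\le j}(F_i^t+\xi F_{i-1}^t).$$
Bayes' rule and (2) give the first identity below. The second follows from $\mathbb E_P[\xi/(1+\xi)]=\mathbb E_0\xi=0$:
$$z^{t+1}=\mathbb E_P[z^+\mid v_{t+1}],\qquad\mathbb E_P[z^+\mid v_t]=z^t.\tag{3}$$

*The potential.* Let $U_i$ be independent variables supported in $[1,2]$, with a common smooth distribution function $\Gamma$. For $x\in\mathbb R^{d+2}$ set
$$N(x)=\mathbb E\max_iU_i|x_i|=\int_0^\infty\Big(1-\prod_i\Gamma(r/|x_i|)\Big)dr.$$
This is a norm between $\|x\|_\infty$ and $2\|x\|_\infty$. It does not depend on $x_i$ in the open set where $|x_i|<\|x\|_\infty/2$.

It is also smooth away from zero. Indeed, near a nonzero point the integrand is constant for small $r$ and for large $r$. For the remaining $r$, each factor is smooth in $x_i$, being equal to one near $x_i=0$. By homogeneity, the second derivatives of $N$ are at most $K/\|x\|_\infty$.

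Define
$$x(z)=\big(\tfrac1{100},\,8^{-d}z_0,\,8^{1-d}z_1,\dots,z_d\big),\qquad\Psi(z)=N(x(z)).$$
Then $\Psi$ is convex, $\Psi(0)\le1/50$ and $\Psi(z)\ge|z_d|$.

*Curvature.* Let $M=\|x(z)\|_\infty$. Since $X_0=1+z_0$ and $X_j=z_j-z_{j-1}$, every $|X_j|$ is at most $KM$. So for small enough $\varepsilon$, each coordinate of $x$ moves by at most $M/100$ along the segment from $z$ to $z^+$.

Call $j$ *live* if $8^{j-d}|z_j|\ge0.4M$. If $j$ is not live, all derivatives of $\Psi$ involving $z_j$ vanish on this segment. If $j<d$ is live, then
$$|X_{j+1}|\ge|z_j|-|z_{j+1}|\ge(0.4-0.125)\,8^{d-j}M\ge M.$$
Multiplying by $\rho$ shows that $|F_{j+1}|\ge c\max(1,|F_j|)$.

Apply Taylor's theorem. The linear term has mean zero by (3). Since $M\ge X_0/K=1/(K\rho)$,
$$\mathbb E_P[\Psi(z^+)\mid v_t]-\Psi(z)\le\frac{K\varepsilon^2}M\sum_{j\text{ live}}X_j^2\le K\varepsilon^2\,\frac{\Phi^t}\rho.$$
Jensen's inequality and the first identity in (3) now give
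$$\mathbb E_P\Psi(z^{t+1})\le\mathbb E_P\Psi(z^t)+K\varepsilon^2\,\mathbb E_0\Phi^t.$$
Sum this over time. The lemma follows because $\mathbb E_P|z_d^t|=\mathbb E_0\big|\sum_{j\le d}F_j^t-\rho\big|$ and $\|P^t-P_0^t\|_1=\mathbb E_0|\rho-1|$. ∎

### A.2 Moments under a random phase

Let $\theta(t)=\sum_{i=0}^kc_it^i$ with independent uniform $c_i\in[0,1)$, and put $s_t=\cos2\pi\theta(t)$.

Let $\mu_\ell$ be the largest number of vectors $\nu\in\mathbb Z^n$ with $\|\nu\|_1\le\ell$ that share the same moments $\sum_t\nu_tt^i$, $0\le i\le k$.

**Lemma 7.** Suppose the learner has at most $2^m$ states. If $j_1,\dots,j_h\ge1$ have sum $\ell$, then
$$\mathbb E_\theta\mathbb E_0\prod_{i=1}^h(F_{j_i}^t)^2\le K_\ell\,\mu_\ell\,(\varepsilon^2m)^\ell.$$

*Proof.* We use Bonami's inequality (O'Donnell, 2014, Chapter 9): a polynomial $Q$ of degree $j$ in uniform signs satisfies $\|Q\|_q\le(q-1)^{j/2}\|Q\|_2$ for $q\ge2$.

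Fix a state $v$ of probability $\pi$ under $P_0$. Put $c_S=\mathbb E_0[y_S\mid v]$, $W_j=\s\sum_{|S|=j}c_S^2$ and $q=2+\ln(1/\pi)$. By Hölder's and Bonami's inequalities,
$$W_j=\mathbb E_0\Big[\sum_{|S|=j}c_Sy_S\,\Big|\,v\Big]\le\pi^{-1/q}q^{j/2}W_j^{1/2}.$$
Thus $W_j\le8q^j$.

Write $\zeta_t=e(\theta(t))$, so that $s_t=(\zeta_t+\zeta_t^{-1})/2$. Expand
$$\prod_iF_{j_i}^t(v)=\sum_{\|\nu\|_1\le\ell}b_\nu\zeta^\nu.$$
Two monomials are equal as functions of $\theta$ if their moments agree, and orthogonal otherwise. By Cauchy–Schwarz, the mean square is at most $\mu_\ell\sum_\nu|b_\nu|^2$.

The sum $\sum_\nu|b_\nu|^2$ is the mean square of the same product when the $\zeta_t$ are independent and uniform on the circle. In that model, draw conditionally independent signs with means $s_t$. Unconditionally they are uniform. Multilinearity, Jensen's inequality and Bonami's inequality give
$$\|F_j^t(v)\|_{2h}\le(2h)^{j/2}\varepsilon^jW_j^{1/2}.$$
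By Hölder's inequality, $\sum_\nu|b_\nu|^2\le K_\ell(\varepsilon^2q)^\ell$.

Finally, $P_0(\ln(1/\pi)>m+x)\le2^m\exp(-m-x)\le\exp(-x)$. Hence $\mathbb E_0q^\ell\le K_\ell m^\ell$. ∎

**Lemma 8.** We have $\mu_\ell=1$ for $\ell\le k$. If $k=2$, then $\mu_3\le\exp(K\log n/\log\log n)$.

*Proof.* Suppose $\nu$ and $\nu'$ have equal moments and norms at most $k$. The positive and negative parts of $\nu-\nu'$ are multisets of the same size, at most $k$, whose first $k$ power sums agree. By Newton's identities they coincide, so $\nu=\nu'$.

Now let $k=2$ and fix moments $(M_0,M_1,M_2)$. By symmetry assume $M_0\ge0$.

If $M_0$ is even, then $\|\nu\|_1\le2$, so there is at most one solution.

If $M_0=1$, there is at most one solution of norm one. The others satisfy $x+y-z=M_1$ and $x^2+y^2-z^2=M_2$ with $z\notin\{x,y\}$. Then
$$2(x-M_1)(y-M_1)=M_1^2-M_2\ne0.$$

If $M_0=3$, then $x+y+z=M_1$ and $x^2+y^2+z^2=M_2$. With $u=x-y$ and $v=y-z$,
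$$2(u^2+uv+v^2)=3M_2-M_1^2.$$
The form $u^2+uv+v^2$ represents zero once. It represents a positive integer at most six times its number of divisors.

In both cases the claim follows from the divisor bound for integers of size $O(n^2)$. ∎

### A.3 Proof of Theorem 2

Use $f_t(x)=(x-y_t)^2/4$, which satisfies A1 and A2, and the comparator $w=\varepsilon s\in\mathcal P_k$. The distribution of the labels does not depend on the learner. So we may fix its random string and bound the average regret. We will choose $\varepsilon$ with $\varepsilon^2m\le1$.

For (a), take $k=2$, $d=3$ and $\mu=\mu_3$. The indicators in $\Phi$ give
$$\Phi\le K\,(F_1^6+F_1^2F_2^2+F_3^2).$$
Each term is the square of a product of total degree three.

For (b), take $d=\lfloor k/2\rfloor+1$ and $\mu=1$. Then
$$\Phi\le K\sum_{j=1}^dF_j^{2\lceil d/j\rceil},\qquad d\le j\lceil d/j\rceil\le\max(d,2d-2)\le k.$$

In both cases, Lemmas 6–8 give
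$$\mathbb E_\theta\|P^t-P_0^t\|_1\le\frac1{50}+K\sqrt{\mu\varepsilon^2m}+Kn\varepsilon^2\mu(\varepsilon^2m)^d.$$
Choose $\varepsilon^2=c\,\mu^{-1}(nm^d)^{-1/(d+1)}$ with $c$ small. Since $m\le n$, the right side is at most $1/16$ for every $t\le n$.

The expected regret in round $t$ is $\frac14\mathbb E_\theta\mathbb E_P(p_t-\varepsilon s_t)^2$. Clipping $p_t$ to $[-\varepsilon,\varepsilon]$ only decreases the square and makes it at most $4\varepsilon^2$.

Under $P_0$, the prediction is independent of $s_t$, which has mean zero and variance $1/2$. The expected square is then at least $\varepsilon^2/2$. Since $p_t$ is a function of $v_{t-1}$, passing to $P$ loses at most $4\varepsilon^2/16$. The total regret is therefore at least
$$n\varepsilon^2/16\ge c\,\mu^{-1}(n/m)^{d/(d+1)}.\qquad∎$$

## B Analysis of the algorithm

We normalize $f_t(0)=0$ and store reals with $K\log n$ bits. Rounding adds an inverse polynomial error to each one-step inequality, and we suppress these errors.

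### B.1 Base learners

The following aggregation rule is standard (Koolen and van Erven, 2015).

**Lemma 9.** Given $N$ experts predicting $x_t^i\in[-1,1]$, put $r_t^i=\sigma f_t'(p_t)(p_t-x_t^i)$. Playing their mean with weights $\exp\sum_{u<t}(r_u^i-(r_u^i)^2)$ has regret at most $\sigma^{-1}\ln N$ against each expert.

*Proof.* We have $\exp(r-r^2)\le1+r$ for $|r|\le1/2$, and the weighted mean of the $r_t^i$ is zero. So the total weight never exceeds $N$. By A2, $\sigma(f_t(p_t)-f_t(x_t^i))\le r_t^i-(r_t^i)^2$. ∎

Fix a comparator (1) with $\theta\in\Theta$. We treat two settings together:

- **(a)** an arbitrary envelope, with $b=1$;
- **(b)** a constant envelope, with arbitrary $b$.

Ignoring rounds after $n$, define
$$L(I)=\sum_{t\in I}f_t(w_t)+\Lambda|I|^{3/5}\|D^2a_I\|_1^{2/5}.$$
By Hölder's inequality, $\sum_qL(I_q)\le L(I)$ for any partition of $I$ into intervals.

We use the main theorem of Baby and Wang (2023), with the pruned pool from their remark on implementation. It concerns losses that are $1$-Lipschitz, $1$-smooth and exp-concave on $[-20,20]^d$. Their deterministic algorithm plays in this cube and stores $\tilde O(d^2)$ numbers. Over $\tau$ rounds, it has regret $\tilde O\big(d^2(1+\tau^{3/5}\|D^2u\|_1^{2/5})\big)$ against every sequence $u$ in $[-1,1]^d$.

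**Lemma 10.** For a task in case 1 of ZOOM, there is a deterministic learner with $\tilde O(b)$ bits whose loss is at most $L(I)+\Lambda$ whenever $\theta$ is in the box.

*Proof.* In setting (b) we run Lemma 9 over the phases in the box and a net of complex amplitudes of mesh $n^{-2}$. The regret is $O(\log n)$, so only the memory needs checking.

If $\tau\le b$, store every pair $(p_t,f_t'(p_t))$ and recompute the weights from them. In setting (a) this case has a single round and is trivial.

Otherwise $j=1$, $\delta\tau\le b$ and $\tau>b$. Modulo one, we can write $\theta(t_0+u)=\theta_0(u)+\varphi(u)$, where $\theta_0$ is known from the box and
$$\varphi(u)=\sum_{i=0}^k\eta_i\binom ui,\qquad0\le\eta_i\le b\tau^{-i}\quad(i\ge1).$$
For complex $|u|\le5\tau$ we have $|\varphi'(u)|\le Kb/\tau$.

Cut $I$ into at most $b$ blocks of length at most $\lambda=\lceil\tau/b\rceil$. On the disc of radius $2\lambda$ around the start $u_0$ of a block, $|e(\varphi)|$ is at most a constant $K_0$. Cauchy's estimate gives
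$$e(\varphi(u))=\sum_{l\ge0}\kappa_l\Big(\frac{u-u_0}{2\lambda}\Big)^l,\qquad|\kappa_l|\le K_0.$$
Keep $O(\log n)$ terms. On the block, $w_t$ is then within $n^{-5}$ of $\langle x_t,u_t\rangle$, where:

- the known vector $x_t$ lists $K_0\big(\frac{u-u_0}{2\lambda}\big)^l(\cos2\pi\theta_0(u),-\sin2\pi\theta_0(u))$, so $\|x_t\|_1\le4K_0$;
- the vector $u_t$ lists the real and imaginary parts of $a_t\kappa_l/K_0$, so its entries lie in $[-1,1]$.

In setting (b), $u_t$ is constant on each block. The exponent in Lemma 9 is quadratic in the expert's prediction. Hence $O(\log^2n)$ running sums per block determine all the weights.

In setting (a) there is one block, and $\|D^2u\|_1\le O(\log n)\|D^2a_I\|_1$. Run the Baby–Wang algorithm in dimension $O(\log n)$, and let $z_t$ be the inner product of its output with $x_t$. Following Cutkosky (2020), play $z_t$ clipped to $[-1,1]$. Put $\tilde g_t=f_t'(p_t)$ if $f_t'(p_t)(z_t-p_t)\ge0$, and $\tilde g_t=0$ otherwise. In either case,
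$$f_t'(p_t)(p_t-w_t)\le\tilde g_t(z_t-w_t).$$

Decrease $\sigma$ to at most $1/(400K_0)$, and set
$$h_t(x)=\tilde g_t(x-z_t)+\sigma\tilde g_t^2(x-z_t)^2.$$
The function $x-\sigma x^2$ is increasing on the relevant range. So A2 gives $f_t(p_t)-f_t(w_t)\le h_t(z_t)-h_t(w_t)$.

For $|x|\le80K_0$ we have $|h_t'|\le2$ and $\frac\sigma2(h_t')^2\le h_t''\le1$. A constant multiple of $u\mapsto h_t(\langle x_t,u\rangle)$ therefore meets the hypotheses of the quoted theorem. Feeding these losses to the algorithm proves the lemma. ∎

### B.2 The recursion

Put $b_1=b$, and $b_j=1$ for $j\ge2$. Every task that occurs satisfies
$$\tau\ge b/T,\qquad\delta\tau\ge b_j/T^2.\tag{4}$$
This holds initially and after case 2. In case 3 we have $\tau>b$ and $\delta\tau>b_j$, so it holds for every node of the tree.

It follows that $B\ge\Lambda$ for every such task. For $j=1$, use $B\ge\Lambda T\sqrt{\delta\tau/b}$. For $j\ge2$, use $(\delta/\tau)^{2^{-j}}\ge(\delta/\tau)^{1/4}\ge(\tau T)^{-1/2}$.

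**Lemma 11.** If a task satisfies (4) and $\theta$ is in its box, then the loss of ZOOM is at most $L(I)+B$ with probability at least $1-n^{-3}$.

*Proof.* We use induction on $(r,j)$ and count the failure probabilities at the end.

Case 1 is Lemma 10. In case 2 the enlargement is possible because $\delta\tau^{j-i}\le\tau^{j-1-i}$. By (4), the old budget divided by the new one is
$$T(\delta\tau)^{2^{-j}}\ge T^{1-2^{1-j}}\ge1.$$

Consider case 3. A node at depth $h$ has width $\delta'$ with $4\le\delta'T/\delta\le4T/2^h$. Its budget is
$$\frac B{\Lambda T}\Big(\frac{\delta'T}\delta\Big)^{2^{-j}}\le\frac B{\Lambda T}\sqrt{\frac{4T}{2^h}}=\gamma_h.\tag{5}$$
In particular, $1\le\gamma_H\le2\beta/T$.

For the analysis, run every node of every epoch with independent coins, whether or not it is selected. Condition on all these runs. By A3, the numbers $\ell(u)$, $U(u)$ and $g(u)$ are now fixed, and are independent of the coins used for the probes and for the $\theta_q$.

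For a phase $\vartheta$, let $G_q(\vartheta)$ be the sum of the gains on its path. Thus $G_q(\vartheta)=\ell(\mathrm{root})-U(\mathrm{leaf})$.

*What the learner receives.* Clipping gives $U(u)\ge\min(\ell(u),U(u'))$. So some node on each path has loss at most $U(\mathrm{leaf})$. By Lemma 9, the learner's loss in epoch $q$ is at most
$$\ell(\mathrm{root})-G_q(\theta_q)+K\log n.\tag{6}$$

*What the comparator's path receives.* Suppose that all runs on the path of $\theta$ meet their guarantees. Then $U(u)\le L(I_q)+\gamma_h$ at depth $h$. Indeed, this holds at the root by (5), and further down it follows from
$$U(u)\le\max\big(\ell(u),\,U(u')-\gamma_{h-1}\big).$$
At the leaf we obtain
$$\ell(\mathrm{root})-G_q(\theta)\le L(I_q)+2\beta/T.\tag{7}$$

*Learning the path.* The probe contains a given node of depth $h$ with probability $2^{-h}$. Hence $\hat G_q(\vartheta)$ is unbiased for $G_q(\vartheta)$. Since $0\le g(u)\le\gamma_{h-1}$ and $2^H\le T$,
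$$0\le\hat G_q(\vartheta)\le\sum_{h=1}^H2^h\gamma_{h-1}\le5\beta.$$
By Minkowski's inequality,
$$\big(\mathbb E\hat G_q(\vartheta)^2\big)^{1/2}\le\sum_{h=1}^H2^{h/2}\gamma_{h-1}=H\beta\sqrt{2/T}.$$
The usual exponential weights argument, with $\exp(x)\le1+x+x^2$ on $[0,1]$, gives
$$\sum_q\hat G_q(\theta)\le5\beta\ln|\Theta|+\sum_q\langle\pi_q,\hat G_q\rangle+\sum_q\frac{\langle\pi_q,\hat G_q^2\rangle}{5\beta}.\tag{8}$$

Consider the three sums in (8) together with $\sum_qG_q(\theta_q)$. Each has terms in $[0,5\beta]$ and total conditional variance at most $2H^2\beta^2$. The terms $\langle\pi_q,\hat G_q\rangle$ and $G_q(\theta_q)$ have the same conditional mean. The conditional means in the last sum of (8) total at most $H^2\beta$. Bernstein's inequality for martingales therefore gives, with probability at least $1-n^{-5}$,
$$\sum_qG_q(\theta)-\sum_qG_q(\theta_q)\le K\beta\log^2n.\tag{9}$$

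Sum (6) and (7) over the epochs, and apply (9) and $T\le2\beta$. The learner's loss is at most
$$\sum_qL(I_q)+K\beta\log^2n\le L(I)+B,$$
provided $\Lambda\ge2K\log^2n$.

The failure probability at length $T^r$ satisfies $\mathrm{fail}_r\le n^{-5}+T(1+\log_2T)\,\mathrm{fail}_{r-1}$, with $\mathrm{fail}_0=0$. Since $T^r\le nT$ and $(1+\log_2T)^r=n^{o(1)}$, it is at most $n^{-3}$. ∎

### B.3 Proof of Theorem 3

The initial task has $\tau\le nT$ and $r=O(\sqrt{\log n/\log\log n})$. Its budget is at most $m_1n^{1-2^{-k}}/\sqrt b$, for some $m_1=\exp(O(\sqrt{\log n\log\log n}))$. Regret never exceeds $2n$, so failures add $o(1)$ to its expectation.

A call in case 3 stores its box, at most $T$ probes and $O(H)$ running sums. It runs at most $2H+2$ calls at a time. The total memory is therefore
$$(2\log_2T+2)^r\cdot\tilde O(T+b)\le m_1b,$$
after enlarging $m_1$. All weights can be recomputed in polynomial time by enumeration.

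Take $b=1$ for (a) and $b=\lfloor m/m_1\rfloor$ for (b). Both claims follow with $m_0=m_1^2$. ∎

## C Proofs of Corollary 4 and Proposition 5

**Corollary 4.** By Theorems 2 and 3, it remains to prove the lower bound $c\,n^{1/5}C_n^{2/5}$ when this quantity exceeds a constant. This is the bound of Baby and Wang (2023), and we recall a proof with bounded labels.

Take $M\le n/4$ blocks of length $\lambda=\lfloor n/M\rfloor$. On each block let $w$ be a tent of height $\lambda^{-1/2}/10$ with an independent random sign. Draw labels $\pm1$ with means $w_t$ and use squared loss.

The two label distributions on a block have total variation distance bounded away from one, while the two tents have squared distance of constant order. So each block costs any learner a constant. Since $\mathcal{TV}_1(w)\le KM^{5/2}n^{-1/2}$, we can take $M\asymp n^{1/5}C_n^{2/5}$. ∎

**Proposition 5.** We subsample as in label efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005). The first claim is trivial for $m\le K\log n$. Otherwise, cut the horizon into blocks of length $\lambda=\lceil Kn\log n/m\rceil$, padding the last one with zero losses.

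From each block, store $(t,p_t,f_t'(p_t))$ for one uniformly random round. Run Lemma 9 over a polynomial size net of $\mathcal P_k$, using only the rounds stored from completed blocks. The regret on the stored rounds is $O(\log n)$. Predictions within a block do not depend on which of its rounds is stored. So the expected total regret is $O(\lambda\log n)$.

For the second claim, run the learner from setting (a) of Lemma 10 on the whole horizon once for each phase in $\Theta$, with that phase as $\theta_0$. Aggregate these runs by Lemma 9. ∎
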